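\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Null controllability with a vanishing delay]{Null controllability of degenerate parabolic equations with a vanishing delay: the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a one-dimensional, possibly degenerate, parabolic equation with a
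delayed term $c(t,x)y(t-\tau(t),x)$, where $t-\tau(t)$ is increasing and
bi-Lipschitz. Known null controllability results with a fixed control region
require $c$ to decay at the final time $T$. We show that no decay is needed if
the delay vanishes fast enough at $T$, and we find the critical rate. Suppose
that $\tau>0$ before $T$ and $\tau(t)\sim\kappa(T-t)^2|\ln(T-t)|$, and let $L$
be the largest distance to the control region in the metric of the diffusion.
Null controllability holds for all bounded coefficients if $\kappa L^2<6$. It
holds for Lipschitz $c$ if $\kappa L^2<8$, under the corresponding bound on
$\tau'$, and it fails for constant coefficients with $c>0$ if $\kappa L^2>8$.
The constant $6$ is optimal for systems of heat equations with bounded
coupling. For the heat equation in any dimension the same rate is critical, up
to the value of the constant. As a consequence, if $c\neq0$ almost everywhere
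and $\tau\ge0$ is a $C^{1,1}$ delay with $\tau'<1$, the equation can be brought
to rest by a localized control if and only if $\tau$ vanishes at some positive
time.
\end{abstract}
\maketitle

\section{Introduction}
Let $T>0$, $Q=(0,T)\times(0,1)$ and $\omega=(x_1,x_2)\Subset(0,1)$. The subject
of this paper is the retarded equation
\begin{equation}\label{sys:internal}
\begin{cases}
y_t=(a(x)y_x)_x+b(t,x)y+c(t,x)y(t-\tau(t),x)+\mathbf 1_\omega u&\text{in }Q,\\
y(t,0)=0\ \text{ (WD)}\quad\text{or}\quad(ay_x)(t,0)=0\ \text{ (SD)},\\
y(t,1)=0,\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{ on }(-\tau(0),0)\times(0,1).
\end{cases}
\end{equation}
We also treat its boundary controlled version, in which $u=0$ and the third
line is replaced by
\begin{equation}\label{sys:boundary}
y(t,1)=u_b(t),\qquad u_b\in L^2(0,T).
\end{equation}
The coefficients $b,c\in L^\infty(Q)$ are real, and $y_0$, $\Theta$, $u$ are
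square integrable. The diffusion coefficient $a$ may vanish at $x=0$; the weak
(WD) and strong (SD) regimes are described in Section~\ref{sec:notation}. The
system is \emph{null controllable at time $T$} if every pair $(y_0,\Theta)$
admits a control for which $y(T)=0$.

\begin{hypothesis}[Vanishing delay]\label{hyp:delay}
The delay $\tau$ is Lipschitz and nonnegative on $[0,T]$, it satisfies
$1-\tau'\ge\delta_\tau$ a.e.\ for some $\delta_\tau>0$, and $\tau(T)=0$.
\end{hypothesis}

Null controllability of the heat equation with a constant delay was proved by
Ammar-Khodja, Bouzidi, Dupaix and Maniar \cite{A5}, for coefficients $c$ that
decay exponentially outside $\omega$ as $t\to T$. Ait Benhassi, Fadili and
Maniar \cite{ABFM} treated \eqref{sys:internal} with a variable delay bounded
away from zero, under the condition
\begin{equation}\label{cond:decay}
\lim_{t\to T^-}(T-t)^4\ln\|c(t,\cdot)\|_{L^\infty((0,1)\setminus\overline\omega)}=-\infty .
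\end{equation}
These results leave two questions. The first is whether a delayed term that is
not switched off, for instance one with constant $c$, can be controlled at all.
The second is whether the state can be kept at zero after time $T$, since the
past trajectory continues to act as a source.

The situation is similar for Volterra memory. Null controllability from a fixed
region fails in general \cite{GI,SV}, and it is recovered for kernels that decay
at the final time \cite{AF}. To reach rest without such decay, the control
region is made to sweep the whole domain; see \cite{CZZ} for memory and
\cite{JG} for memory combined with delay.

A variable delay offers another possibility: it can vanish. We show that this
answers both questions with a fixed control region, provided that the delay
vanishes fast enough. We have not found earlier null controllability results in
this regime. The relevant quantities are
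\begin{gather*}
\kappa^+=\limsup_{t\to T^-}\frac{\tau(t)}{(T-t)^2|\ln(T-t)|},\qquad
\kappa^-=\liminf_{t\to T^-}\frac{\tau(t)}{(T-t)^2|\ln(T-t)|},\\
L=\max\Big\{\int_0^{x_1}\frac{dx}{\sqrt{a(x)}},\ \int_{x_2}^1\frac{dx}{\sqrt{a(x)}}\Big\}.
\end{gather*}
We now state the results.

\begin{theorem}[Distributed null controllability]\label{thm:positive}
Under Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}, system \eqref{sys:internal} is
null controllable at time $T$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\kappa^+L^2<6$. In this case $y$ and $u$ may also be vector valued,
with bounded matrices $b$ and $c$.
\item[(ii)] $c$ is H\"older continuous on $\overline Q$ with exponent
$\theta\in(0,1]$, $\kappa^+L^2<6+2\theta$, and
\begin{equation}\label{cond:tauprime}
|\tau'(t)|\le C(T-t)|\ln(T-t)|\qquad\text{for a.e. $t$ near $T$}.
\end{equation}
\end{enumerate}
The control can be chosen with
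$\|u\|_{L^2}\le C(\|y_0\|_{L^2}+\|\Theta\|_{L^2})$.
\end{theorem}

For Lipschitz $c$, the condition in (ii) is $\kappa^+L^2<8$. Neither this
constant nor the constant in (i) can be increased.

\begin{theorem}[Optimality of the constants]\label{thm:negative}
Assume Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}, and let $\tau>0$ on $[0,T)$.
\begin{enumerate}
\item[(i)] Let $\kappa^-L^2>8$, and let $b$ and $c$ depend only on $t$. Suppose
either that $\operatorname{ess\,inf}c>0$, or that $\operatorname{ess\,sup}c<0$
and $\tau$ is nonincreasing near $T$. Then \eqref{sys:internal} is not null
controllable at time $T$.
\item[(ii)] Let $\kappa^-L^2>6$, $a=1$ on $[x_2,1]$ and $L=1-x_2$. There is a
bounded real $11\times11$ matrix $c(t,x)$ such that \eqref{sys:internal}, with
$b=0$ and a control in every equation, is not null controllable at time $T$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Boundary control]\label{thm:boundary}
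The controllability statements of Theorem~\ref{thm:positive} and
Theorem~\ref{thm:negative}\textup{(i)} hold for the boundary control
\eqref{sys:boundary}, with $L=\int_0^1a^{-1/2}dx$.
\end{theorem}

The critical rate is the same in every dimension. Let $\Omega$ be a smooth
bounded connected open subset of a Euclidean space, let $\omega\subset\Omega$ be
open and nonempty, and suppose that
$L=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)>0$. Consider
\begin{equation}\label{sys:heat}
y_t=\Delta y+by+c\,y(t-\tau(t))+\mathbf 1_\omega u\ \text{ in }(0,T)\times\Omega,
\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,
\end{equation}
with an initial state and a history as above.

\begin{theorem}[Several space dimensions]\label{thm:heat}
Assume Hypothesis~\ref{hyp:delay}. There is $\kappa_0>0$, depending only on
$\Omega$ and $\omega$, such that \eqref{sys:heat} is null controllable at time
$T$ for all bounded $b,c$ if $\kappa^+<\kappa_0$. It is not null controllable
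at time $T$ if $\tau>0$ on $[0,T)$ and the conditions of
Theorem~\ref{thm:negative}\textup{(i)} hold.
\end{theorem}

A nonnegative $C^{1,1}$ function vanishes at least quadratically at an interior
zero, and this is just below the critical rate. The second question therefore
has a complete answer for such delays.

\begin{corollary}[Control to rest]\label{cor:rest}
Consider, for all $t>0$, either \eqref{sys:internal} under
Hypothesis~\ref{hyp:a} or \eqref{sys:heat}. Let $b,c$ be bounded with $c\ne0$
a.e., and let $\tau\in C^{1,1}_{\mathrm{loc}}([0,\infty))$ satisfy $\tau\ge0$ and
$\tau'<1$. For $T>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $(y_0,\Theta)$ admits a control such that $y(t)=0$ for all
$t\ge T$.
\item[(b)] The delay vanishes at some point of $(0,T]$.
\end{enumerate}
\end{corollary}

\begin{remark}[Examples]
Let $b$ and $c\ne0$ be constants. If $\tau(t)=(T-t)^q$ with $q\ge1$, null
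controllability at time $T$ holds exactly when $q\ge2$. If
$\tau(t)=\frac12\sin^2t$, all data can be brought to rest by time $T$ exactly
when $T\ge\pi$. Finally, take
\[
a(x)=x^\nu,\quad 0\le\nu<2,\qquad \tau(t)=\kappa(T-t)^2\ln\frac{eT}{T-t}.
\]
The boundary controlled equation is null controllable at time $T$ for
$0\le\kappa<2(2-\nu)^2$, and it is not for $\kappa>2(2-\nu)^2$.
\end{remark}

The constants can be explained as follows. Put $s=T-t$. At the point farthest
from $\omega$, the best Carleman weight behaves like $e^{-L^2/(4s)}$. Over one
delay of length $\kappa s^2|\ln s|$ it changes by the factor
$s^{-\kappa L^2/4}$. A Carleman estimate absorbs arbitrary terms smaller than
$s^{-3/2}$, which gives the constant $6$. When $c$ is regular, we keep the delay
operator inside the conjugated operator and estimate its commutators. This
allows sizes up to $s^{-2}$, that of the principal part, and gives the constant
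$8$.

Several tools come from earlier work. The adjoint equation, the observability
criterion and the energy with a moving limit are adapted from \cite{A5,ABFM}.
Our spatial weight joins the degenerate weight of \cite{ACF} to a convexified
form of the Gaussian weight of Dard\'e and Ervedoza \cite{DE}. For potentials
without delay, it is known that regularity improves Carleman bounds; see for
instance \cite{ZZ}. The negative results use the wave functional calculus of
\cite{CGT}, as Miller \cite{Miller} did for lower bounds on control costs, the
complex translate of the heat kernel from \cite{EZ}, and the classical slow
oscillation property of negative delayed feedback \cite{MPS}. The construction
for systems is in the spirit of \cite{Meshkov,DZZ}.

Section~\ref{sec:notation} fixes the setting.
Theorem~\ref{thm:positive} is proved in Section~\ref{sec:distributed} and
Theorem~\ref{thm:negative} in Section~\ref{sec:negative}.
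Section~\ref{sec:boundary} deals with boundary control, and
Section~\ref{sec:heat} with Theorem~\ref{thm:heat} and
Corollary~\ref{cor:rest}. The letter $C$ denotes positive constants whose value
may vary. The norm and inner product of $L^2$ in space are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$; in space and time they are $\|\cdot\|_2$ and
$(\cdot,\cdot)$.

\section{Degeneracy hypotheses and notation}\label{sec:notation}
One assumption covers both regimes of \cite{ACF,ABFM}, as well as the heat
equation.

\begin{hypothesis}[Diffusion coefficient]\label{hyp:a}
The function $a\in C([0,1])\cap C^1((0,1])$ is positive on $(0,1]$, and
$xa'(x)\le K_aa(x)$ near $x=0$ for some $K_a\in[0,2)$. We impose the (WD)
boundary condition if $1/a\in L^1(0,1)$, and the (SD) condition otherwise.
\end{hypothesis}

The hypothesis gives $a(x)\ge C^{-1}x^{K_a}$. Thus $a^{-1/2}$ is integrable and
$x/\sqrt a\to0$ as $x\to0$. Distances in $[0,1]$ are measured with the length
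element $dx/\sqrt a$, so that $L=\sup_x\operatorname{dist}(x,\omega)$.

Let $H^1_a$ consist of the functions $z\in L^2(0,1)\cap AC_{\rm loc}((0,1])$ with
$\sqrt a\,z_x\in L^2(0,1)$ and $z(1)=0$, and with $z(0)=0$ in the WD case. The
closed form $\int_0^1az_x^2\,dx$ on $H_a^1$ defines the nonpositive self-adjoint
operator $Az=(az_x)_x$. Boundary terms at the origin will be removed by the
elementary fact that
\begin{equation}\label{eq:liminf}
\liminf_{x\to0}x|f(x)|=0\qquad\text{for }f\in L^1(0,1)\cap C((0,1]).
\end{equation}

We mostly work in the reversed time $s=T-t$. Set $\tau(t)=\tau(0)$ for $t<0$, and
\[
\Gamma(s)=s+\tau(T-s),\qquad\gamma=\Gamma^{-1},\qquad
d(s)=s-\gamma(s)=\tau(T-\gamma(s)).
\]
Then $\Gamma$ is a bijection of $[0,\infty)$ with
$C_\tau^{-1}\le\Gamma'\le C_\tau$ for some $C_\tau\ge1$, and
$s/C_\tau\le\gamma(s)\le s$. A tilde always denotes the delayed function:
\[
\wt f(s,x)=f(\gamma(s),x).
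\]
Finally, $\hat b(s)=b(T-s)$ and $\hat c(s)=c(T-s)$, transposed in the matrix
case.

\section{Distributed control}\label{sec:distributed}
\subsection{Well-posedness}
The method of steps does not apply to a vanishing delay, so we use a
contraction. The adjoint equation in reversed time is
\begin{equation}\label{eq:adjoint}
w_s=Aw+\hat bw+\gamma'(s)\,(\hat cw)(\gamma(s)),\quad 0<s<T,\qquad w(0)=w_0.
\end{equation}

\begin{proposition}\label{prop:wp}
Equations \eqref{sys:internal} and \eqref{eq:adjoint}, with square integrable
data and any additional source in $L^2(Q)$, have unique solutions in
$C([0,T];L^2)\cap L^2(0,T;H_a^1)$. They depend continuously on the data and the
source. If $w_0\in H^1_a$, then $w\in H^1(0,T;L^2)\cap L^2(0,T;D(A))$.
\end{proposition}
\begin{proof}
Regard the contribution of $\Theta$ as a source, and give $L^2(Q)$ the norm
$\|e^{-\Lambda t}y\|_2$. Convolution with $e^{tA}$ has norm at most $1/\Lambda$.
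The map $t\mapsto t-\tau(t)$ is bi-Lipschitz and does not exceed $t$, so the
lower order terms define an operator bounded uniformly in $\Lambda>0$. For
large $\Lambda$, Duhamel's formula is a contraction. The same argument applies
to \eqref{eq:adjoint}. The regularity is that of $z_t=Az+f$ with $f\in L^2(Q)$.
\end{proof}

\subsection{Adjoint formulation and observability criterion}
\begin{proposition}[Observability criterion]\label{prop:obs}
System \eqref{sys:internal} is null controllable at time $T$ if and only if the
solutions of \eqref{eq:adjoint} satisfy
\begin{equation}\label{eq:obs}
\|w(T)\|^2+\int_{\gamma(T)}^T\|\hat cw\|^2ds\le C\int_0^T\!\!\int_\omega|w|^2dx\,ds .
\end{equation}
In that case the control can be bounded by the data as in
Theorem~\ref{thm:positive}.
\end{proposition}
\begin{proof}
Integrate the derivative of $\langle y(T-s),w(s)\rangle$ over $(0,T)$, and
substitute $\sigma=\gamma(s)$ in the delayed term of \eqref{eq:adjoint}. This
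gives
\begin{align*}
\langle y(T),w_0\rangle={}&\langle y_0,w(T)\rangle
+\int_{\gamma(T)}^T\langle\Theta(T-\Gamma(s)),(\hat cw)(s)\rangle\,ds\\
&+\int_0^T\langle\mathbf 1_\omega u(T-s),w(s)\rangle\,ds .
\end{align*}
The first two terms on the right form a functional of $(y_0,\Theta)$. Since
$\Gamma$ is bi-Lipschitz, its squared norm is comparable to the left side of
\eqref{eq:obs}. The range inclusion theorem \cite{Zab} concludes the proof.
\end{proof}

\begin{lemma}[Energy estimates]\label{lem:energy}
Let $w$ solve \eqref{eq:adjoint}, let $\omega_0\Subset\omega$, and put
$E(s)=\|w(s)\|^2+\int_{\gamma(s)}^s\|w\|^2d\sigma$. Then
\begin{gather}
E(s')\le CE(s)\qquad(0\le s\le s'\le T),\label{eq:energy}\\
\int_0^T\!\!\int_{\omega_0}s|w_x|^2dx\,ds\le C\int_0^T\!\!\int_\omega|w|^2dx\,ds.\label{eq:cacc}
\end{gather}
\end{lemma}
\begin{proof}
In $E'$, the delayed term is at most $\gamma'\|\wt w\|^2+C\|w\|^2$, and the lower
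limit of the integral contributes $-\gamma'\|\wt w\|^2$. Hence $E'\le CE$. For
\eqref{eq:cacc}, multiply the equation by $s\xi^2w$, where
$\xi\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$, and integrate. The delayed
term involves only values of $w$ on $(0,T)\times\omega$.
\end{proof}

\subsection{Carleman estimates}
We first construct a spatial weight of nearly optimal height.

\begin{lemma}[Spatial weight]\label{lem:weight}
Let $M>L^2/4$. There exist $\eps\in(0,\frac14)$, an open interval
$\omega_0\Subset\omega$ and $\phi\in C([0,1])\cap C^2((0,1])$ with $0\le\phi<M$
such that the functions
\[
B=a\phi',\qquad h=\frac B{\sqrt a},\qquad H=\sqrt a\,h'=B'-\frac{Ba'}{2a}
\]
satisfy $B\in C^2([0,1])$, $B(0)=B(1)=0$, $B'(0)>0$, $B'(1)>0$, and
\begin{equation}\label{eq:convex}
H\ge\tfrac12+\eps,\qquad \phi\le h^2,\qquad h\ne0\qquad\text{on }(0,1)\setminus\omega_0.
\end{equation}
\end{lemma}
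\begin{proof}
Let $r(x)=\int_0^xa^{-1/2}$ and $h_0=2x/((2-K_a)\sqrt a)$. Then $h_0(0^+)=0$, and
on a small interval $(0,\bar x]$ we have $\sqrt a\,h_0'\ge1$ and
$h_0\le\eps/2$. Take a continuous cutoff $0\le\xi\le1$, supported in
$[0,\bar x]$ and equal to $1$ near $0$, and set
\[
h_l(x)=\int_0^x\Big(\xi h_0'+(1-\xi)\big(\tfrac12+2\eps\big)a^{-1/2}\Big).
\]
The function $\sqrt a\,h_l$ is $C^1$ on $[0,1]$ and is a positive multiple of $x$
near $0$. A $C^1$-small modification away from $0$ makes it smooth, with
\[
\sqrt a\,h_l'\ge\tfrac12+\eps,\qquad 0<h_l\le(\tfrac12+2\eps)r+\eps\qquad\text{on }(0,1].
\]
Put $\phi_l(x)=\int_0^xh_la^{-1/2}$. Then
$\phi_l\le(\frac14+\eps)r^2+\eps r$. Moreover $\phi_l\le h_l^2$, since
$(h_l^2-\phi_l)'=(2\sqrt a\,h_l'-1)h_la^{-1/2}\ge0$.

At the other end, start from
$h_r(x)=-(\frac12+2\eps)\int_x^1a^{-1/2}$ on $[x_1,1]$. Smooth $\sqrt a\,h_r$ in
the same way, keeping its value $0$ at $x=1$, and put
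$\phi_r(x)=-\int_x^1h_ra^{-1/2}$. The corresponding inequalities hold for this
pair.

For small $\eps$ and $\eta$, we have $\phi_l<M$ on $[0,x_1+2\eta]$ and
$\phi_r<M$ on $[x_2-2\eta,1]$, and these intervals are disjoint. Let $\chi_l$
decrease from $1$ to $0$ within $(x_1+\eta,x_1+2\eta)$, and let $\chi_r$ increase
from $0$ to $1$ within $(x_2-2\eta,x_2-\eta)$, with $a\chi_l'$ and $a\chi_r'$
smooth. Then $\phi=\chi_l\phi_l+\chi_r\phi_r$ and
$\omega_0=(x_1+\eta,x_2-\eta)$ have the required properties.
\end{proof}

Note that $h$ is bounded, that is, $|B|\le C\sqrt a$. For parameters
$\delta,s_0\in(0,1)$, define
\begin{gather*}
\mu(s)=\Big(1+\frac s{s_0}\Big)^{-\eps/2},\qquad
\alpha(s)=\frac{1+\delta}{(\delta+\mu(s))\,s},\qquad
\Psi(s)=M\int_s^\infty\frac{\mu(\sigma)}{\sigma^2}\,d\sigma,\\
\varphi(s,x)=\alpha(s)\phi(x)-\Psi(s).
\end{gather*}
Two limits will be used. For fixed $s_0$, we have $s\varphi\to\phi-M<0$ uniformly
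as $s\to0$. For fixed $s$, we have $\Psi(s)\to0$ as $s_0\to0$. The second limit
replaces the usual blow-up of the weight at the other end of the time interval.

The function $\nu=s\alpha$ satisfies $0\le s\nu'\le\eps\nu/2$ and
$|s^2\nu''|\le\eps\nu$. Therefore
\begin{equation}\label{eq:alpha}
\frac1s\le\alpha\le\frac2{\delta s},\qquad-\frac\alpha s\le\alpha'\le0,\qquad
(2-2\eps)\frac\alpha{s^2}\le\alpha''\le\frac{3\alpha}{s^2}.
\end{equation}
Conjugation gives $e^\varphi(\partial_s-A)e^{-\varphi}=\cS+\cA$, where
\begin{gather*}
\cS=-A-V,\qquad V=\alpha'\phi+\alpha^2h^2+M\mu s^{-2},\\
\cA=\partial_s+\alpha\cB,\qquad\cB=2B\partial_x+B'.
\end{gather*}
By \eqref{eq:liminf}, $\cB$ is antisymmetric on $H^1_a$, and multiplication by
$e^{\varphi(s,\cdot)}$ preserves $D(A)$.

Let $\mathcal V(s_*)$ be the set of functions $v$ that vanish for $s\ge s_*$ and
satisfy $s^{-n}v\in H^1(0,\infty;L^2)\cap L^2(0,\infty;D(A))$ for every $n\ge0$.
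With double integrals taken over $(0,\infty)\times(0,1)$, set
\[
\cG(v)=\iint\Big(\frac{av_x^2}s+\frac{v^2}{s^2}+\frac{\mu v^2}{s^3}\Big),\qquad
\cO(v)=\int_0^\infty\!\!\int_{\omega_0}\Big(\frac{v_x^2}s+\frac{v^2}{s^3}\Big).
\]

\begin{proposition}[Commutator inequality]\label{prop:comm}
Let $\zeta=2+2\eps$. There exist $\delta,s_*\in(0,1)$ and $C$, independent of
$s_0$, such that every $v\in\mathcal V(s_*)$ satisfies
\begin{equation}\label{eq:comm}
C^{-1}\cG(v)+4\|v/s\|_2^2\le2(\cS v,\cA v)-\zeta(\cS v,v/s)+C\cO(v).
\end{equation}
\end{proposition}
\begin{proof}
Integration by parts gives
\begin{equation}\label{eq:identity}
J:=2(\cS v,\cA v)-\zeta(\cS v,v/s)
=\iint\Big[\Big(4\alpha H-\frac\zeta s\Big)av_x^2+2\alpha aB''vv_x+V_1v^2\Big],
\end{equation}
where $V_1=V_s+2\alpha BV_x+\zeta V/s$. Explicitly,
\[
V_1=\Big(\alpha''+\frac{\zeta\alpha'}s\Big)\phi
+\Big(4\alpha\alpha'+\frac{\zeta\alpha^2}s+4\alpha^3H\Big)h^2
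+M\Big(\frac{\mu'}{s^2}+(\zeta-2)\frac\mu{s^3}\Big).
\]
To justify \eqref{eq:identity}, fix $s$. The term
$\langle-Av,B'v\rangle$ is given by the form, because $B'v\in H_a^1$. The terms
containing $Bv_x$ are integrated over $(x,1)$ first. Their boundary terms are
multiples of $B(av_x^2+Vv^2)$. They vanish at $1$, and tend to zero along a
sequence $x\to0$ by \eqref{eq:liminf}. The integrals containing $H$ converge by
monotone convergence, since $H>0$ near $0$.

Outside $\omega_0$, \eqref{eq:convex} and \eqref{eq:alpha} give
$4\alpha H-\zeta/s\ge2\eps\alpha$ and
\[
V_1\ge\big[-4\eps-(2-2\eps)+(2+4\eps)\big]\alpha^3h^2+\frac{\eps M\mu}{s^3}
=2\eps\alpha^3h^2+\frac{\eps M\mu}{s^3}.
\]
On $\omega_0$ these bounds hold up to errors $C\alpha$ and $C\alpha^3$,
respectively. Here, and until $\delta$ is chosen, constants depend on neither
$\delta$ nor $s_0$.

By Lemma~\ref{lem:weight}, $1\le C_1B'+C_2(h^2+\mathbf 1_{\omega_0})$ on $(0,1)$
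for suitable $C_1,C_2$. Since $\int B'v^2=-2\int hv\sqrt a\,v_x$, we get
\[
\alpha^2\int_0^1v^2\le C\int_0^1(\alpha av_x^2+\alpha^3h^2v^2)+C\alpha^2\int_{\omega_0}v^2 .
\]
Also $|2\alpha aB''vv_x|\le\eps\alpha av_x^2+C\alpha v^2$, and
$\alpha\le s_*\alpha^2$ for $s\le s_*$. For small $s_*$ it follows that
\[
\iint\Big[\alpha av_x^2+\Big(\alpha^2+\frac\mu{s^3}\Big)v^2\Big]
\le C_3J+C\int_0^\infty\!\!\int_{\omega_0}(\alpha v_x^2+\alpha^3v^2).
\]
Considering separately $\mu\le\delta$ and $\mu>\delta$, we find
\[
s^2\Big(\alpha^2+\frac\mu{s^3}\Big)\ge\min\Big\{\frac1{4\delta^2},\frac\delta s\Big\}.
\]
Choose $\delta$ with $1/(4\delta^2)\ge8C_3$, and then $s_*\le\delta^3$. Half of
the left side then bounds $4C_3\|v/s\|_2^2$, and the other half bounds
$\frac12\cG(v)$.
\end{proof}

From now on $\delta$ is fixed. The next estimate allows a delayed term of size
almost $s^{-2}$, although $\cG$ can only absorb terms of size $s^{-3/2}$.

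\begin{theorem}[Carleman estimate with a delayed term]\label{thm:carleman}
Fix $N\ge1$ and $\beta>0$, and let $Kv=k\,\wt v$. Assume either that $k=0$, or
that \eqref{cond:tauprime} holds and $k$ is a real locally Lipschitz function on
$(0,\infty)\times(0,1]$ with
\begin{equation}\label{eq:k}
k=0\ \text{ for }s\ge Ns_0,\qquad |k|+s|k_s|+\sqrt a\,|k_x|\le Ns^{-2+2\beta}.
\end{equation}
Then, for all sufficiently small $s_0$ and all $v\in\mathcal V(s_*)$,
\begin{equation}\label{eq:carleman}
\cG(v)\le C\|(\cS+\cA-K)v\|_2^2+C\cO(v).
\end{equation}
The constant is independent of $s_0$ and $k$, and the smallness required of $s_0$
depends on $k$ only through $N$ and $\beta$.
\end{theorem}
\begin{proof}
The adjoint of $K$ is $K^*v=\Gamma'\cdot(kv)\circ\Gamma$. Put
\[
\cS_K=\cS-\tfrac12(K+K^*),\qquad\cA_K=\cA-\tfrac12(K-K^*).
\]
Then $2(\cS_Kv,\cA_Kv)=2(\cS v,\cA v)-R_1-R_2+\frac12R_3$, where
\begin{align*}
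R_1&=(\cS v,(K-K^*)v)=\iint\big[ak_x(\wt v\,v_x-v\,\wt v_x)-k(V-\wt V)\,v\,\wt v\big],\\
R_2&=(\cA v,(K+K^*)v)=\big(k\,\wt{\cA v}-\cA(k\wt v),v\big)\\
&=\iint\big[k(1-\gamma')\,\wt{v_s}+k(\wt\alpha-\alpha)\cB\wt v-(k_s+2\alpha Bk_x)\wt v\big]v,\\
R_3&=\|Kv\|_2^2-\|K^*v\|_2^2=\iint\Big[\Gamma'\cdot k^2\circ\Gamma-\frac{k^2}{\gamma'}\Big]v^2 .
\end{align*}
We also need $R_4=((K+K^*)v,v/s)$. All four terms vanish if $k=0$. Otherwise
their integrands are supported in $s\le Ns_0$. There, with $\ell=|\ln s|$,
\eqref{cond:tauprime} and \eqref{eq:alpha} give
\begin{gather*}
|\Gamma'-1|+|\gamma'-1|\le Cs\ell,\qquad|\Gamma(s)-s|+d(s)\le Cs^2\ell,\\
|V-\wt V|\le C\ell/s,\qquad|\alpha-\wt\alpha|\le C\ell .
\end{gather*}
Moreover $|\cB v|\le C(\sqrt a\,|v_x|+|v|)$. By \eqref{eq:k}, each integrand is
thus bounded by $Cs^{2\beta}\ell$ times a sum of products of two of the
quantities
\[
s^{-3/2}|v|,\qquad s^{-1/2}\sqrt a\,|v_x|,\qquad s^{1/2}|v_s|,
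\]
evaluated at $s$ or $\gamma(s)$. For $R_4$ this follows after writing
$(K^*v,v/s)=(v,K(v/s))$. Hence
\[
\sum_{j=1}^4|R_j|\le Cs_0^\beta\int_0^{Ns_0}\!\!\int_0^1\Big(\frac{v^2}{s^3}+\frac{av_x^2}s+sv_s^2\Big)
\le Cs_0^\beta\big(\cG(v)+\|\cA_Kv\|_2^2\big).
\]
In the last step we used $\mu\ge(1+N)^{-1}$ on $(0,Ns_0)$ and
$v_s=\cA_Kv-\alpha\cB v+\frac12(K-K^*)v$.

Insert this bound in \eqref{eq:comm}, and use
$\zeta|(\cS_Kv,v/s)|\le\|\cS_Kv\|_2^2+4\|v/s\|_2^2$. For small $s_0$ we obtain
\[
C^{-1}\cG(v)\le\|\cS_Kv\|_2^2+2(\cS_Kv,\cA_Kv)+\|\cA_Kv\|_2^2+C\cO(v).
\]
This is \eqref{eq:carleman}, since $\cS_K+\cA_K=\cS+\cA-K$.
\end{proof}

\subsection{Delay absorption}
Assume the hypotheses of Theorem~\ref{thm:positive}, and set $\theta=0$ in case
(i). Choose $\kappa>\kappa^+$, $M>L^2/4$ and $\beta\in(0,\frac12)$ such that
\begin{equation}\label{eq:p}
p:=\kappa M\le\frac{3+\theta}2-3\beta .
\end{equation}
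We use the weights associated with this $M$. If $w$ solves \eqref{eq:adjoint},
then $z=e^\varphi w$ satisfies
\begin{equation}\label{eq:z}
(\cS+\cA)z=\hat bz+q\,\wt z,\qquad q=\gamma'\cdot(\hat c\circ\gamma)\,\Xi,\qquad\Xi=e^{\varphi-\wt\varphi}.
\end{equation}

\begin{lemma}[Splitting of the delayed term]\label{lem:split}
There is a function $k$ as in Theorem~\ref{thm:carleman}, equal to zero in case
\textup{(i)}, such that, for small $s$ and $\sigma=\gamma(s)$,
\begin{equation}\label{eq:split}
|q-k|^2(s,x)\le C\sigma^{2\beta}\big(\sigma^{-2}+\mu(\sigma)\sigma^{-3}\big).
\end{equation}
The constants $N$, $C$ and the range of $s$ are independent of the small
parameter $s_0$.
\end{lemma}
\begin{proof}
For small $s$ we have $s-\sigma\le\kappa\sigma^2|\ln\sigma|$. Since $\alpha$ and
$\mu$ decrease and $\phi\ge0$,
\[
\ln\Xi\le\Psi(\sigma)-\Psi(s)\le M\mu(\sigma)\frac{s-\sigma}{\sigma^2},
\qquad\text{so that}\qquad\Xi\le\sigma^{-p\mu(\sigma)}.
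\]
Because $p\le2$ and $\theta-2p\ge-3+6\beta$, this implies
\begin{equation}\label{eq:cases}
\Xi^2\le\sigma^{-1}\ \text{ if }\mu(\sigma)\le\tfrac14,\qquad
\sigma^\theta\Xi^2\le4\mu(\sigma)\sigma^{-3+2\beta}\ \text{ if }\mu(\sigma)>\tfrac14 .
\end{equation}
Case (i) follows.

In case (ii), extend $c(T,\cdot)$ continuously to $\mathbb R$ by constants, and
let $c^\sharp(s,\cdot)$ be its mollification at scale $\sqrt s$. Then
\[
|c^\sharp-\gamma'\cdot\hat c\circ\gamma|\le Cs^{\theta/2},\qquad
|c^\sharp|+s|c^\sharp_s|\le C,\qquad|c^\sharp_x|\le Cs^{(\theta-1)/2}.
\]
Let $\xi$ be smooth, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,1]$,
and set $k=\xi(\wt\mu)\,c^\sharp\,\Xi$. We have $|q-k|\le C\Xi$, and
$|q-k|\le C\sigma^{\theta/2}\Xi$ where $\mu(\sigma)>\frac14$. So
\eqref{eq:cases} gives \eqref{eq:split}.

It remains to check \eqref{eq:k}. The function $k$ vanishes for
$s\ge8^{2/\eps}C_\tau s_0$. From $|\varphi_s|\le Cs^{-2}$,
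$|\varphi_{ss}|\le Cs^{-3}$ and \eqref{cond:tauprime} we get
$s|\partial_s\ln\Xi|\le C|\ln s|$. Also
$\sqrt a\,|\partial_x\ln\Xi|=|\alpha-\wt\alpha||h|\le C|\ln s|$. Therefore
\[
|k|+s|k_s|+\sqrt a\,|k_x|\le C|\ln s|\,s^{-p+(\theta-1)/2}\le Cs^{-2+2\beta}.\qedhere
\]
\end{proof}

\subsection{Proof of distributed null controllability}
\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By Proposition~\ref{prop:obs} and density, it suffices to prove \eqref{eq:obs}
for $w_0\in H_a^1$. Three small parameters $s_1$, $\rho$, $s_0$ will be chosen, in
this order.

\medskip\noindent\textbf{Step A: Localization in time.}
Let $s_1<\min\{s_*,T\}$ and $Ns_0<s_1/2$. Take a smooth $\chi$ equal to $1$ on
$[0,s_1/2]$ and to $0$ on $[s_1,\infty)$. Then
$v=\chi e^\varphi w\in\mathcal V(s_*)$. For $s<s_1/2$, \eqref{eq:z} gives
\[
(\cS+\cA-K)v=\hat bv+(q-k)\wt v .
\]
By Lemma~\ref{lem:split} and the substitution $\sigma=\gamma(s)$, the squared
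norm of this function on $(0,s_1/2)\times(0,1)$ is at most $Cs_1^{2\beta}\cG(v)$.
For $s_1/2<s<s_1$ we have $Kv=0$ and $\varphi\le2M/(\delta s)$, so that
\[
|(\cS+\cA-K)v|\le C(s_1)(|w|+|\wt w|).
\]
Apply Theorem~\ref{thm:carleman}, to each component in the vector case, and fix
$s_1$ so small that the first contribution is absorbed. With \eqref{eq:energy},
\begin{equation}\label{eq:stepA}
\cG(v)\le CE(s_1/2)+C\cO(v),
\end{equation}
where $C$ is independent of $s_0$. Since $e^\varphi$ decays exponentially as
$s\to0$, \eqref{eq:cacc} gives
$\cO(v)\le C(s_0)\int_0^T\!\int_\omega|w|^2$.

\medskip\noindent\textbf{Step B: Absorbing the energy.}
Let $2\rho<s_1/2$. By \eqref{eq:energy} and $\varphi\ge-\Psi$,
\[
\rho E(s_1/2)\le C\int_\rho^{2\rho}E\,ds\le C\int_{\gamma(\rho)}^{2\rho}\|w\|^2ds
\le C\rho^2e^{2\Psi(\gamma(\rho))}\cG(v).
\]
Together with \eqref{eq:stepA}, this yields
\[
E(s_1/2)\le C_4\,\rho\,e^{2\Psi(\gamma(\rho))}\Big(E(s_1/2)+C(s_0)\int_0^T\!\!\int_\omega|w|^2\Big),
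\]
with $C_4$ independent of $\rho$ and $s_0$. Fix $\rho$ with
$C_4\rho\le\frac14$. Then fix $s_0$ so small that Step A applies and
$e^{2\Psi(\gamma(\rho))}\le2$. We obtain
$E(s_1/2)\le C\int_0^T\!\int_\omega|w|^2$, and \eqref{eq:obs} follows from
\eqref{eq:energy}.
\end{proof}

\section{Lack of null controllability}\label{sec:negative}
In this section $\tau>0$ on $[0,T)$ and $0<\kappa<\kappa^-$. Thus $d$ is positive
on $(0,\infty)$ and constant for large $s$. Moreover,
\begin{equation}\label{eq:dlower}
d(s)\ge\kappa s^2|\ln s|\qquad\text{for small }s.
\end{equation}
Indeed, along a sequence $s\to0$ violating \eqref{eq:dlower} we would have
$\gamma(s)\sim s$, and $d(s)=\tau(T-\gamma(s))$ would contradict
$\kappa<\kappa^-$.

\subsection{A lower bound for the modes}
Let $b$ and $c$ be as in Theorem~\ref{thm:negative}(i). Multiplying $y(t)$ by
$\exp(-\int_0^{\max\{t,0\}}b)$ removes $b$ and preserves the assumptions on $c$.
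So we take $b=0$. Extend $\hat c$ beyond $T$ by a nonzero constant of the same
sign, and let $m=m(s,\lambda)$ solve
\begin{equation}\label{eq:mode}
m'=-\lambda m+\gamma'(s)(\hat cm)(\gamma(s)),\qquad m(0)=1.
\end{equation}
Picard iteration shows that $m$ is entire in $\lambda$, locally uniformly in $s$.
The proof of \eqref{eq:energy} applies to $m$ on any bounded time interval,
uniformly for $\operatorname{Re}\lambda\ge0$. In particular $m$ is bounded on
$[0,T]\times\{\operatorname{Re}\lambda\ge0\}$.

\begin{lemma}\label{lem:mode}
Let $R_0>\sqrt{8/\kappa}$. For all large real $\lambda$,
\[
|m(T,\lambda)|^2+\int_{\gamma(T)}^T|m(s,\lambda)|^2ds\ge e^{-2R_0\sqrt\lambda}.
\]
\end{lemma}
\begin{proof}
Fix $\eps\in(0,\frac12)$ with $(1+\eps)\sqrt{8/\kappa}<R_0$, and let
$T'=\Gamma(T+1)$. Let $d_0(s)$ equal $\kappa s^2|\ln s|$ on $(0,s_2]$ and
$d_0(s_2)$ afterwards. For small $s_2$, the function $d_0$ is nondecreasing and
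$d_0\le d$. Define
\[
\rho(s)=(1+\eps)\int_0^s\min\Big\{\lambda,\frac{\ln\lambda}{d_0(\sigma)}\Big\}d\sigma .
\]
For $\sigma\le\lambda^{-1/2}\ln^2\lambda$, the integrand is at most
$\min\{\lambda,(2+o(1))/(\kappa\sigma^2)\}$. The rest of $[0,T']$ contributes
$O(\sqrt\lambda/\ln\lambda)$. Hence
\begin{equation}\label{eq:rhoT}
\rho(T')\le\big((1+\eps)\sqrt{8/\kappa}+o(1)\big)\sqrt\lambda .
\end{equation}
Let $e^\rho|m|$ attain its maximum $U\ge1$ over $[0,T']$ at $\bar s$. If
$\bar s\ge T$, then $|m(\bar s)|\ge e^{-\rho(T')}$, and the lemma follows from
\eqref{eq:rhoT} and the energy estimate between $T$ and $\bar s$. We assume that
$\bar s<T$ and derive a contradiction for large $\lambda$.

\medskip\noindent\textbf{Step A: The maximum is not too early.}
Let $s_\lambda$ be the largest solution of
$\lambda d(s)=(1-\frac\eps2)\ln\lambda$. Then $s_\lambda\to0$ and
$\lambda s_\lambda\to\infty$. On $[0,s_\lambda]$ we have $d_0\le d(s_\lambda)$,
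so $\rho'=(1+\eps)\lambda$. We claim that $e^\rho m$ is positive and increasing
on this interval.

If $c>0$, then $m>0$ and $m'\ge-\lambda m$, which proves the claim. If $c<0$, the
monotonicity of $\tau$ gives $d\le d(s_\lambda)$ on $[0,s_\lambda]$. There the
function $f=e^{(1+\eps/2)\lambda s}m$ satisfies
\[
f'\ge\frac{\eps\lambda}2f-C\lambda^{1-\eps^2/4}|\wt f|
\ge\frac{\eps\lambda}2\Big(f(s)-\frac12\max_{[0,s]}|f|\Big).
\]
Since $f(0)=1$, a continuity argument shows that $f$ increases, and the claim
follows. Thus $\bar s\ge s_\lambda$. As $\rho'$ is nonincreasing and $d_0\le d$,
\begin{equation}\label{eq:jump}
\rho(\Gamma(\bar s))-\rho(\bar s)\ge(1+\eps)\min\{\lambda d(\Gamma(\bar s)),\ln\lambda\}
\ge\big(1+\tfrac\eps4\big)\ln\lambda .
\end{equation}

\medskip\noindent\textbf{Step B: A bound on local integrals.}
Let $I\subset[0,T+1]$ be an interval of length at most $2/\lambda$ on which $m$
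does not change sign. By \eqref{eq:mode},
$\int_I\hat cm=\int_{\Gamma(I)}(m'+\lambda m)$. The interval $\Gamma(I)$ has
length $O(1/\lambda)$, and $\rho$ varies by $O(1)$ on it. Therefore
\begin{equation}\label{eq:mass}
\int_I|m|\le CUe^{-\rho(\Gamma(s))}\qquad\text{for every }s\in I.
\end{equation}

\medskip\noindent\textbf{Step C: The peak is not too narrow.}
We show that $|m|\ge\frac12|m(\bar s)|$ on an interval of length $\eta/\lambda$
with endpoint $\bar s$, where $\eta\in(0,\frac12)$ is small and independent of
$\lambda$. For $c>0$ this follows from $m'\ge-\lambda m$.

Let $c<0$. The derivative of $e^{\lambda s}m$ has the sign of $-\wt m$. Put
$z_0=0$. By induction, the zeros $z_1<z_2<\cdots$ of $m$ are sign changes with
$z_{j+1}>\Gamma(z_j)$, and $e^{\lambda s}|m|$ increases on $[z_j,\Gamma(z_j)]$ and
then decreases until the next zero, if there is one. Let $z$ be the last $z_j$
before $\bar s$.

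If $\bar s\ge\Gamma(z)+\eta/\lambda$, take the interval
$[\bar s-\eta/\lambda,\bar s]$. If $\bar s\le\Gamma(z)-\eta/\lambda$, take
$[\bar s,\bar s+\eta/\lambda]$. It remains to consider
$|\bar s-\Gamma(z)|<\eta/\lambda$. Then $z\ne0$, so $z>s_\lambda$ and
$\Gamma(z)-z\ge2/\lambda$. For $\sigma\in[z,z+1/\lambda]$, monotonicity and
\eqref{eq:mass} give
\[
|m(\sigma)|\le e\lambda\int_z^{z+2/\lambda}|m|\le C\lambda Ue^{-\rho(\Gamma(z))}\le C\lambda|m(\bar s)|,
\]
with $C$ independent of $\eta$. We may suppose that $m(\bar s)>0$. Let
$s\in[\bar s,\bar s+\eta/\lambda]$ and $2C_\tau\eta\le1$. Either $\gamma(s)<z$, and
the delayed term in \eqref{eq:mode} is positive, or
$\gamma(s)\in[z,z+1/\lambda]$. Since also $|m(s)|\le m(\bar s)$, in both cases
$m'(s)\ge-C\lambda m(\bar s)$. The assertion follows for small $\eta$.

\medskip\noindent\textbf{Step D: Conclusion.}
Apply \eqref{eq:mass} to the interval of Step C. It gives
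$e^{\rho(\Gamma(\bar s))-\rho(\bar s)}\le C\lambda$, which contradicts
\eqref{eq:jump}.
\end{proof}

\subsection{Scalar equations}
\begin{proof}[Proof of Theorem~\ref{thm:negative}\textup{(i)}]
Choose $\kappa<\kappa^-$ and $\sqrt{8/\kappa}<R_0<R<R_1<L$. Let $f$ be the
indicator function of a small interior interval at distance at least $R_1$ from
$\omega$. Then $f\notin D(A)$. The wave equation $z_{rr}=Az$ propagates at unit
speed in our metric, so $\cos(r\sqrt{-A})f$ vanishes on $\omega$ for
$0\le r<R_1$.

For $0<\eta<1$, put
\[
F_\eta(s,\xi)=m(s,\xi^2)\cosh(R\xi)e^{-\eta\xi^2},\qquad w_\eta(s)=F_\eta(s,\sqrt{-A})f .
\]
The function $w_\eta$ solves \eqref{eq:adjoint} with a datum in $L^2$. By
Cauchy's estimates, $F_\eta(s,\cdot)$ is an even Schwartz function. Hence, on
$\omega$,
\[
w_\eta(s)=\frac1\pi\int_{R_1}^\infty\widehat F_\eta(s,r)\cos(r\sqrt{-A})f\,dr,\qquad
\widehat F_\eta(s,r)=\int_{\mathbb R}F_\eta(s,\xi)e^{ir\xi}d\xi .
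\]
Let $r\ge R_1$ and $\xi=\pm\xi_1+i\xi_2$ with $0\le\xi_2\le\xi_1$. Then
$\operatorname{Re}\xi^2\ge0$ and
\[
|F_\eta(s,\xi)e^{ir\xi}|\le C\exp\big(R(\xi_1-\xi_2)-\eta(\xi_1-\xi_2)^2-(r-R)\xi_2\big).
\]
We may therefore move the contour to the rays $\arg\xi=\pi/4$ and
$\arg\xi=3\pi/4$. The integral of $e^{ir\xi}$ over the new contour is zero, and
on it
\[
|F_\eta(s,\xi)-F_\eta(s,0)|\le C|\xi|e^{R|\xi|/\sqrt2},
\]
uniformly in $\eta$ and $s\le T$. Thus $|\widehat F_\eta(s,r)|\le C(r-R)^{-2}$,
and $w_\eta$ stays bounded in $L^2((0,T)\times\omega)$ as $\eta\to0$.

If \eqref{eq:obs} held, Lemma~\ref{lem:mode} and the spectral theorem would show
that
\[
e^{-R_0\sqrt{-A}}\cosh(R\sqrt{-A})\,e^{\eta A}f
\]
stays bounded in $L^2$. Since $R>R_0$, this forces $f\in D(A)$, a contradiction.
\end{proof}

This proof uses only the spectral theorem and finite propagation speed. It
applies to any nonempty open control region, with
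$L=\sup_x\operatorname{dist}(x,\omega)$, and also to the Dirichlet Laplacian on
$\Omega$.

\subsection{Systems with bounded coupling}
\begin{proof}[Proof of Theorem~\ref{thm:negative}\textup{(ii)}]
Write $P=\partial_s-A$. Any equation $Pw=\mathsf C\,\wt w$ with a bounded matrix
$\mathsf C(s,x)$ has the form \eqref{eq:adjoint}: take
$\hat c=\Gamma'\cdot\mathsf C\circ\Gamma$ on $(0,\gamma(T))$, and $\hat c=0$
afterwards. We construct $\mathsf C$ so that \eqref{eq:obs} fails. The unknown
has three blocks, with values in
$\mathbb C\times\mathbb C^4\times\mathbb R=\mathbb R^{11}$. The first block is
briefly very large, the second slows its decay, and the third stores the result
away from $\omega$ until time $T$.

Choose $\kappa<\kappa^-$, $R<L$ and $3/(2\kappa)<p<p'<R^2/4$. Fix
$x_0\in(x_2+R,1)$ and a small interval $I=(x_0-\varrho,x_0+\varrho)$, and put
$X=(x-x_0)/\varrho$. By \eqref{eq:dlower} and the positivity of $d$,
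\begin{equation}\label{eq:gain}
\frac1{\gamma(s)}-\frac1s\ge\frac{d(s)}{s^2}\ge
\begin{cases}\kappa|\ln s|&\text{for small }s,\\ \kappa_1\ln(eT/s)&\text{for }0<s\le T,\end{cases}
\end{equation}
with some $\kappa_1>0$. Below, $n$ is a large integer. An estimate holds
\emph{locally} if it holds, uniformly for large $n$, when $(ns,x)$ ranges over
any fixed compact subset of $(0,\infty)\times I$.

\medskip\noindent\textbf{Step A: A free solution.}
The function
\[
G(s,x)=s^{-1/2}\Big(e^{-(x-x_0-iR)^2/(4s)}-e^{-(2-x-x_0-iR)^2/(4s)}\Big)
\]
solves the heat equation and vanishes at $x=1$. Fix $x_3\in(x_2,x_0-R)$. Then
$G$ and $G_x$ are bounded for $x\in[x_2,x_3]$. Let $\chi(x)$ be smooth, equal to
$0$ for $x\le x_2$ and to $1$ for $x\ge x_3$. Let $G_1$ solve $PG_1=P(\chi G)$
with $G_1(0)=0$. It is bounded for $s\le T+1$ by the maximum principle.

Thus $F=\chi G-G_1$ satisfies $PF=0$ for $s>0$ and is bounded on
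$(0,T+1)\times\omega$. If $\varrho$ is small, the first term of $G$ dominates on
$I$, and $|F|\ge e^{p'/s}$ there for small $s$. Set $w_n^0(s)=F(s+n^{-3})$.
Locally, $|w_n^0|\ge\frac12e^{p'/s}$.

\medskip\noindent\textbf{Step B: A solution supported in $I$.}
Let
\[
Z(s,x)=e^{N/s}\Big(\frac{2-s/T}{32}-X^2\Big)_+^3,\qquad N=8/\kappa_1 .
\]
This function is supported in $|X|\le\frac14$, and $|PZ|\le Cs^{-2}e^{N/s}$. On
its support, \eqref{eq:gain} gives
\[
\wt Z\ge e^{N/\gamma(s)}\Big(\frac{d(s)}{32T}\Big)^3\ge C^{-1}s^{-8}s^6e^{N/s}.
\]
Hence $PZ=c_Z\wt Z$ with a bounded function $c_Z$. Set $w_n^2=e^{n/2}\xi(ns)Z$,
where $\xi$ is smooth, equal to $0$ on $[0,8N]$ and to $1$ on $[9N,\infty)$. Then
\[
f_n:=Pw_n^2-c_Z\wt w_n^2=e^{n/2}\big[n\xi'(ns)Z+(\xi(ns)-\xi(n\gamma(s)))PZ\big]
\]
is supported in $\{8N\le ns\le9C_\tau N,\ |X|\le\frac14\}$, and
$|f_n|\le Cn^2e^{5n/8}$.

\medskip\noindent\textbf{Step C: The intermediate block.}
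With $\eta=1/(72C_\tau N)$, put
\[
\Pi_n(s,x)=\frac ps+n(1-2X^2)-\eta n^2s .
\]
Then $\Pi_n\ge3n/4$ on the support of $f_n$. At each grid point
$(s^j,x^l)=(jn^{-3/2},ln^{-1/2})$, $j\ge1$, define
\begin{gather*}
\zeta_{jl}=\partial_x\Pi_n+i\sqrt{(\partial_x\Pi_n)^2-\partial_s\Pi_n},\\
\Phi_{jl}(s,x)=\Pi_n(s^j,x^l)+\zeta_{jl}(x-x^l)+\zeta_{jl}^2(s-s^j).
\end{gather*}
The square root is real because $\partial_s\Pi_n<0$. The function
$e^{\Phi_{jl}}$ solves the heat equation, and $\operatorname{Re}\Phi_{jl}$ is the
first order Taylor polynomial of $\Pi_n$ at the grid point. Take
$\chi_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and set
\[
Y_n=\sum_{j,l}\chi_0(n^{3/2}s-j)\,\chi_0(n^{1/2}x-l)\,e^{\Phi_{jl}}\,\mathbf e_{jl}.
\]
Here $\mathbf e_{jl}$ is one of the four basis vectors of $\mathbb C^4$, chosen
according to the parities of $j$ and $l$. Overlapping terms are therefore
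orthogonal.

Locally we have $\partial_s^2\Pi_n=O(n^3)$, $\partial_x^2\Pi_n=O(n)$,
$\partial_s\partial_x\Pi_n=0$ and $\zeta_{jl}=O(n)$. So
$\operatorname{Re}\Phi_{jl}-\Pi_n=O(1)$ on the support of each term. Only
derivatives of the cutoffs contribute to $PY_n$. Hence, locally,
\[
C^{-1}e^{\Pi_n}\le|Y_n|\le Ce^{\Pi_n},\qquad|\partial_xY_n|\le Cne^{\Pi_n},\qquad
|PY_n|\le Cn^{3/2}e^{\Pi_n}.
\]
The inequality $\Pi_n\ge p'/s$ holds exactly when $(ns,x)$ lies in the compact set
\[
\mathcal K=\{(\sigma,x):\sigma>0,\ (p'-p)/\sigma+2X^2+\eta\sigma\le1\}\subset(0,\infty)\times I .
\]
Let $\chi_1\in C_c^\infty((0,\infty)\times I)$ equal $1$ on $\mathcal K$. Set
$w_n^1=\chi_1(ns,x)Y_n$ and $W_n=(w_n^0,w_n^1)$. Then
$|Pw_n^1|\le Cn^{3/2}e^{\Pi_n}$. Using $w_n^1$ on $\mathcal K$ and $w_n^0$ outside
it, we get $|W_n|\ge C^{-1}e^{\Pi_n}$ locally. By \eqref{eq:gain}, it follows that
locally
\[
|\wt W_n|\ge C^{-1}n^{p\kappa}e^{\Pi_n}.
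\]
Since $p\kappa>3/2$, for large $n$ we have $|Pw_n^1|+|f_n|\le|\wt W_n|$ everywhere.

Consequently $w_n=(w_n^0,w_n^1,w_n^2)$ solves
$Pw_n=(\mathsf C_*+\mathsf C_n)\wt w_n$, where
\[
\mathsf C_*=\operatorname{diag}(0,\dots,0,c_Z),\qquad
\mathsf C_n=\frac{(0,Pw_n^1,f_n)\otimes(\wt W_n,0)}{|\wt W_n|^2},
\]
and $\mathsf C_n=0$ where $\wt W_n=0$. The real matrix $\mathsf C_n$ has norm at
most $1$, and its last column is zero. It vanishes unless
$s\in J_n=[1/(Dn),D/n]$, for a fixed $D$.

\medskip\noindent\textbf{Step D: A single coefficient.}
Let $n_1<n_2<\cdots$ increase so fast that the intervals $J_{n_j}$ are disjoint.
Then $\mathsf C=\mathsf C_*+\sum_j\mathsf C_{n_j}$ is bounded, and
\[
Pw_{n_j}-\mathsf C\wt w_{n_j}=-\sum_{i\ne j}\mathsf C_{n_i}\wt w_{n_j}.
\]
The last block of $w_{n_j}$ does not enter this sum. For $i<j$ and $n_j$ large,
$\wt w_{n_j}^1$ vanishes on $J_{n_i}$, and $\wt w^0_{n_j}$ is bounded there by a
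constant depending only on $n_{j-1}$. The terms with $i>j$ have total $L^2$ norm
at most $1$ if $n_{j+1}$ is large.

By Proposition~\ref{prop:wp}, the solution $w$ of $Pw=\mathsf C\wt w$ with
$w(0)=w_{n_j}(0)$ satisfies $\sup_s\|w-w_{n_j}\|\le C(n_{j-1})$. Hence
\[
\|w\|_{L^2((0,T)\times\omega)}\le C(n_{j-1}),\qquad
\|w(T)\|\ge e^{n_j/2}\|Z(T)\|-C(n_{j-1}).
\]
If the sequence increases fast enough, this contradicts \eqref{eq:obs}.
\end{proof}

\section{Boundary control by extension}\label{sec:boundary}
Solutions with a boundary datum $u_b\in L^2(0,T)$ are defined by transposition.
They belong to $L^2(Q)$, and to the energy class away from $x=1$. The positive
result follows from the extension argument of \cite{ABFM}, with a short extension
so that the constant is preserved.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Assume the conditions of Theorem~\ref{thm:positive} with
$L=\int_0^1a^{-1/2}$. Extend $a$ to $(0,1+3\eta]$ as a positive $C^1$ function.
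Extend $b$, $y_0$ and $\Theta$ by zero. Extend $c$ by zero in case (i), and by
$c(t,1)$ in case (ii). Place a distributed control in $(1+\eta,1+2\eta)$. The
length associated with this problem tends to $L$ as $\eta\to0$, and it is
unchanged when the interval is rescaled to $(0,1)$. For small $\eta$,
Theorem~\ref{thm:positive} gives a solution that vanishes at time $T$. Its trace
at $x=1$ belongs to $L^2(0,T)$, because $a(1)>0$, and is the required control.

Now assume the conditions of Theorem~\ref{thm:negative}(i), and suppose that
boundary null controllability holds. Given $(y_0,\Theta)$, let $y$ be a boundary
controlled solution with $y(T)=0$, and let $y^H$ be the uncontrolled solution.
Let $\chi(x)$ be smooth, equal to $1$ for $x\le1-2\eta$ and to $0$ for
$x\ge1-\eta$. Let $\xi(t)$ be smooth, with $\xi=1$ for $t\le0$ and $\xi(T)=0$.
The function
\[
\chi y+(1-\chi)\xi y^H
\]
has the given data and vanishes at time $T$. It solves \eqref{sys:internal} with
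an $L^2$ control on $(1-2\eta,1)$. For small $\eta$ we have
$\kappa^-(\int_0^{1-2\eta}a^{-1/2})^2>8$. This contradicts the proof of
Theorem~\ref{thm:negative}(i) for that control region.
\end{proof}

\section{Several space dimensions and control to rest}\label{sec:heat}
Propositions~\ref{prop:wp} and~\ref{prop:obs} and Lemma~\ref{lem:energy} hold for
\eqref{sys:heat} with the same proofs. We use the Carleman estimate of Fursikov
and Imanuvilov \cite{FI} in the following form. There exist a positive function
$\psi\in C(\overline\Omega)$ and a constant $C$, depending only on $\Omega$ and
$\omega$, such that for $0<s_1\le1$ and $\varpi(s)=1/s+1/(s_1-s)$,
\begin{multline}\label{eq:FI}
\int_0^{s_1}\!\!\int_\Omega\varpi^3e^{-2\varpi\psi}w^2
\le C\int_0^{s_1}\!\!\int_\Omega e^{-2\varpi\psi}|w_s-\Delta w|^2\\
+C\int_0^{s_1}\!\!\int_\omega\varpi^3e^{-2\varpi\psi}w^2
\end{multline}
for all $w\in H^1(0,s_1;L^2)\cap L^2(0,s_1;H^2\cap H^1_0)$. This is
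\cite[Lemma~1.3]{FCG} on the time interval $(0,s_1)$, with the parameter $\lambda$
there fixed and the other parameter equal to a fixed large multiple of $s_1$.

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
The negative part was proved in Section~\ref{sec:negative}. For the positive
part, put $\kappa_0=3/(2\max\psi)$ and let $\kappa^+<\kappa<\kappa_0$. If $s_1$ is
small, $s<s_1$ and $\sigma=\gamma(s)$, then
$\varpi(\sigma)-\varpi(s)\le1/\sigma-1/s\le\kappa|\ln\sigma|$. Hence
\[
e^{-2\varpi(s)\psi}\le\sigma^{-3\kappa/\kappa_0}e^{-2\varpi(\sigma)\psi}
\le s_1^{3-3\kappa/\kappa_0}\,\varpi(\sigma)^3e^{-2\varpi(\sigma)\psi}.
\]
Apply \eqref{eq:FI} to a solution of the adjoint equation with $w_0\in H^1_0$. For
small $s_1$, both lower order terms are absorbed by the left side. Thus
$\int_{s_1/4}^{s_1/2}E\,ds\le C\int_0^T\!\int_\omega w^2$, and \eqref{eq:obs}
follows from \eqref{eq:energy} and density.
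\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rest}]
Put $g(t)=t-\tau(t)$. Suppose that $\tau(t_0)=0$ with $t_0\in(0,T]$. Then
$\tau'(t_0)=0$, so $\tau(t)\le C(t-t_0)^2$ near $t_0$.
Hypothesis~\ref{hyp:delay} holds on $[0,t_0]$, with $\kappa^+=0$. By
Theorem~\ref{thm:positive} or Theorem~\ref{thm:heat}, some control gives
$y(t_0)=0$. Set $u=0$ afterwards. Since $g(t)\ge t_0$ for $t\ge t_0$, the equation
no longer involves the trajectory before $t_0$, and $y$ remains zero by
uniqueness.

Conversely, suppose that $\tau>0$ on $(0,T]$ and that $y(t)=0$ for $t\ge T$. Let
$\mathcal U$ be a nonempty open subset of the domain that is disjoint from
$\omega$. If $y$ vanishes on $(t_1,\infty)\times\mathcal U$ for some $t_1>0$, the
equation and $c\ne0$ show that it vanishes on
$(g(t_1),\infty)\times\mathcal U$. The iterates $g^j(T)$ decrease, and $g$ has no
fixed point in $(0,T]$. So they either become nonpositive or tend to $0$. By
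continuity in time, $y_0=0$ on $\mathcal U$. Hence (a) fails.
\end{proof}

\section{Conclusion}
A delay that vanishes fast enough at the final time replaces the decay condition
\eqref{cond:decay}, and it allows the state to stay at rest. The critical rate is
$(T-t)^2|\ln(T-t)|$. In one dimension, the critical constant is $8/L^2$ for the
class of scalar equations with Lipschitz $c$ and delays satisfying
\eqref{cond:tauprime}. It is $6/L^2$ for the class of systems of heat equations
with bounded coupling.

Three questions are not settled here: the behavior at the critical constants
themselves; the best constant, which lies between $6/L^2$ and $8/L^2$, for a single
real equation whose coefficient $c$ is only bounded or H\"older continuous; and
the value of the constant in higher dimensions.

\begin{thebibliography}{AKBDM14}
\bibitem[ABFM19]{ABFM} E. M. Ait Benhassi, M. Fadili, L. Maniar, \emph{Null controllability of degenerate parabolic equations with a time-varying delay}, arXiv:1902.01907.
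\bibitem[ACF06]{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, \emph{Carleman estimates for degenerate parabolic operators with applications to null controllability}, J. Evol. Equ., 6 (2006), 161--204.
\bibitem[AF21]{AF} B. Allal, G. Fragnelli, \emph{Null controllability of degenerate parabolic equation with memory}, Math. Methods Appl. Sci., 44 (2021), 9163--9190.
\bibitem[AKBDM14]{A5} F. Ammar-Khodja, C. Bouzidi, C. Dupaix, L. Maniar, \emph{Null controllability of retarded parabolic equations}, Math. Control Relat. Fields, 4 (2014), 1--15.
\bibitem[CZZ17]{CZZ} F. W. Chaves-Silva, X. Zhang, E. Zuazua, \emph{Controllability of evolution equations with memory}, SIAM J. Control Optim., 55 (2017), 2437--2459.
\bibitem[CGT82]{CGT} J. Cheeger, M. Gromov, M. Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom., 17 (1982), 15--53.
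\bibitem[DE18]{DE} J. Dard\'e, S. Ervedoza, \emph{On the reachable set for the one-dimensional heat equation}, SIAM J. Control Optim., 56 (2018), 1692--1715.
\bibitem[DZZ08]{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 25 (2008), 1--41.
\bibitem[EZ11]{EZ} S. Ervedoza, E. Zuazua, \emph{Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal., 202 (2011), 975--1017.
\bibitem[FCG06]{FCG} E. Fern\'andez-Cara, S. Guerrero, \emph{Global Carleman inequalities for parabolic systems and applications to controllability}, SIAM J. Control Optim., 45 (2006), 1395--1446.
\bibitem[FI96]{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem[GI13]{GI} S. Guerrero, O. Yu. Imanuvilov, \emph{Remarks on non controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var., 19 (2013), 288--300.
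\bibitem[JG25]{JG} D. P. Jha, R. K. George, \emph{Observability and null controllability for parabolic systems with delay and memory}, arXiv:2506.22221.
\bibitem[MPS96]{MPS} J. Mallet-Paret, G. R. Sell, \emph{Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions}, J. Differential Equations, 125 (1996), 385--440.
\bibitem[Mes92]{Meshkov} V. Z. Meshkov, \emph{On the possible rate of decay at infinity of solutions of second order partial differential equations}, Math. USSR-Sb., 72 (1992), 343--361.
\bibitem[Mil04]{Miller} L. Miller, \emph{Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time}, J. Differential Equations, 204 (2004), 202--226.
\bibitem[SV26]{SV} D. A. Souza, R. Vanlaere, \emph{Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}, arXiv:2612.26463.
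\bibitem[Zab95]{Zab} J. Zabczyk, \emph{Mathematical Control Theory}, Birkh\"auser, 1995.
\bibitem[ZZ25]{ZZ} J. Zhu, J. Zhuge, \emph{The observability inequalities for heat equations with potentials}, ESAIM Control Optim. Calc. Var., 31 (2025), Paper No.~73.
\end{thebibliography}
\end{document}
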